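\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}

\title{Identifying a Gaussian signal at low noise:\\
how far hexagonal sensor networks are from optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many static sensors, each taking one noisy reading, are needed to estimate an isotropic Gaussian signal in the plane. The center ranges over a large square, the amplitude and width range over fixed intervals, and link lengths are unrestricted. We let the noise level $\sigma$ tend to zero and require accuracy $\sigma^\gamma$, with $0<\gamma<1$. We prove that the least number of sensors, in an explicit unit, converges to the least density $\Theta_4$ of a four-fold covering of the plane by equal discs. In the same unit, the hexagonal network of Frasca, Mason and Piccoli needs $16\pi/\sqrt{27}=9.673\ldots$, even with the best spacing and the best algorithm. The same graph, redrawn as a slightly skewed brick wall, comes arbitrarily close to $25\pi/18=4.363\ldots$. Finally, we prove that $\Theta_4>4.117$, improving G.~Fejes T\'oth's bound $4.046\ldots$ of 1976. In this regime, therefore, $54\%$ of the sensors of the hexagonal network can be saved, and $58\%$ cannot.
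\end{abstract}

\section{Introduction}
We consider a design problem in parametric estimation. A Gaussian signal, which may stand for a fire or a leak, can be centered anywhere in a large region, and we want to recover it with as few sensors as possible. Frasca, Mason and Piccoli \cite{FMP} proposed to place the sensors at the vertices of the regular hexagonal tessellation. They showed that the readings of a node and its three neighbors determine the signal, computed the first order effect of noise, and fused the local estimates by consensus. They preferred hexagons to squares and triangles because hexagons need fewer links and cover more area per node at a given link length. They also asked which other networks are suitable, and which are preferable. We study this question at a given \emph{accuracy}, comparing all deployments and all estimators.

Three lines of work are close to ours. First, optimal placement is often studied through the Fisher information at a given target position, as in \cite{ZCL}. Here one deployment has to serve all positions. Second, disc coverings are a common tool in network design. In \cite{DWTS}, single coverings give approximation algorithms for sampling a random field, while in \cite{BYXCZ} multiple coverage is the stated goal. Here the multiplicity and the radius are derived from the estimation problem, with no loss in the leading constant. Third, multiple coverings are a classical subject in geometry. Blundon \cite{Blundon} proved that the thinnest four-fold \emph{lattice} covering by discs has density $25\pi/18$. G.~Fejes T\'oth \cite{GFT} proved that every $k$-fold covering by equal discs has density at least $\frac{\pi}{3}\csc\frac{\pi}{3k}$. For $k=4$ this is $4.046\ldots$, the best published lower bound we know of.

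\subsection{Problem statement}\label{sec:problem}
Fix $0<a_1<b_1$ and $0<a_2<b_2$. The \emph{admissible} signals are
\[
F(x)=C_1e^{-|x-m|^2/C_2},\qquad C_1\in[a_1,b_1],\quad C_2\in[a_2,b_2],\quad m\in\Omega=[0,T]^2 .
\]
A \emph{deployment} is a list of points $x_1,\dots,x_N\in\R^2$, chosen in advance, with repetitions allowed. Sensor $i$ reads $\mu_i=F(x_i)+\sigma\xi_i$, where the $\xi_i$ are independent standard normal variables. Fix $\gamma\in(0,1)$ and put
\[
\varepsilon=\sigma^\gamma,\qquad r=\sqrt{a_2\log(\varepsilon/\sigma)},\qquad U=\frac{T^2}{\pi r^2}.
\]
Here $\varepsilon$ is the required accuracy, $r$ will play the role of a sensing radius, and $U$ is the unit in which we count sensors. Throughout the paper $\sigma\to0$, so that $r\to\infty$, and the side $T=T(\sigma)$ satisfies
\[
T/r\to\infty,\qquad \log T=O\big(\log(1/\sigma)\big).
\]
We consider a weak and a strong goal.
\begin{enumerate}
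\item A deployment \emph{locates} the signal if some estimator satisfies $|\hat m-m|\le\varepsilon$ with probability at least $3/4$, for every admissible $F$.
\item It \emph{identifies} the signal if some estimator recovers all of $C_1,C_2,m$ within $\varepsilon$ with probability at least $1-\sigma$, for every admissible $F$.
\end{enumerate}
Our lower bounds concern the weak goal and allow a central estimator that sees all readings. Our upper bounds reach the strong goal.

\subsection{Statement of contributions and outline}
In Section~\ref{sec:design} we attach a constant $D(X)$ to each periodic pattern $X$, compute it for the regular tessellations, and construct a better pattern. In Section~\ref{sec:estimation} we give an estimation and fusion algorithm that works with $(D(X)+o(1))U$ sensors. In Section~\ref{sec:lower} we prove that no algorithm does better on that pattern, and that the optimum over all deployments is $(\Theta_4+o(1))U$ (Theorem~\ref{thm:main}). We then prove that $\Theta_4>4.117$ (Theorem~\ref{thm:cover}). Under the assumptions of Section~\ref{sec:problem}, the outcome is as follows.
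\begin{center}
\begin{tabular}{ll}
\hline
Deployment & Limit of the least $N/U$\\
\hline
hexagonal tessellation \cite{FMP} & $16\pi/\sqrt{27}=9.673\ldots$\\
square tessellation & $5\pi/2=7.853\ldots$\\
triangular tessellation & $8\pi/\sqrt{27}=4.836\ldots$\\
skew brick wall & arbitrarily close to $25\pi/18=4.363\ldots$\\
unrestricted & $\Theta_4$, where $4.117<\Theta_4\le25\pi/18$\\
\hline
\end{tabular}
\end{center}
Section~\ref{sec:conclusion} lists open problems. One computation is left to the Appendix.

\section{Network design: patterns and coverings}\label{sec:design}
The logarithm of $F$ is a linear combination of $1$, the two coordinates of $x$, and $|x|^2$. Call four points a \emph{good quadruple} if their vectors $(1,x,|x|^2)\in\R^4$ are linearly independent. Exact readings at a good quadruple determine $F$. By linear algebra, a set contains no good quadruple if and only if it lies on one circle or line.

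A \emph{pattern} is a finite union of translates of a two-dimensional lattice. For a pattern $X$, let $\rho(X)$ be its number of points per unit area. Let $R(X)$ be the least $R$ such that every closed disc of radius $R$ contains a good quadruple of $X$. The quantity
\[
D(X)=\pi\rho(X)R(X)^2
\]
is invariant under similarities.

Let $\Theta_4$ be the infimum of $\pi\rho R^2$ over periodic families of closed discs of radius $R$, with $\rho$ centers per unit area, that cover every point at least four times. Discs may coincide. Allowing non-periodic families gives the same infimum, since the discs meeting a large square can be repeated periodically.

\begin{proposition}\label{prop:inf}
The infimum of $D(X)$ over all patterns is $\Theta_4$.
\end{proposition}
\begin{proof}
The discs of radius $R(X)$ centered on $X$ form a four-fold covering, so $D(X)\ge\Theta_4$. Conversely, take a periodic four-fold covering by unit discs. Passing to a sublattice of periods, assume that all nonzero periods are longer than $2$. Four centers in a common unit disc then belong to four different classes modulo the periods, and there are finitely many such quadruples up to periods. Translate each class by its own vector of length at most $\eta$. The determinant of each quadruple is a nonzero polynomial in these vectors, so a generic choice makes all of them good. The resulting pattern has $R(X)\le1+\eta$, and $\eta>0$ is arbitrary.
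\end{proof}

\subsection{Regular tessellations}
\begin{proposition}\label{prop:regular}
For the vertices of the hexagonal, square and triangular tessellations, $D$ equals $16\pi/\sqrt{27}$, $5\pi/2$ and $8\pi/\sqrt{27}$, respectively.
\end{proposition}
\begin{proof}
With unit edges, the densities are $4/\sqrt{27}$, $1$ and $2/\sqrt3$. We show that the radii are $2$, $\sqrt{10}/2$ and $2/\sqrt3$. In each case, the open disc of that radius about the center of a face contains only the vertices of the face, which lie on a circle. This gives the lower bounds. For the upper bounds, let $m\in\R^2$.

In the hexagonal case, some vertex is within distance $1$ of $m$. Together with its three neighbors, it forms a good quadruple within distance $2$.

In the square case, we may assume by symmetry that $0\le m_2\le m_1\le1/2$. The good quadruple $(0,0),(1,0),(0,\pm1)$ is within distance $\sqrt{10}/2$.

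In the triangular case, $m$ lies in the triangle spanned by an edge and the center of an adjacent face. The two faces sharing that edge form a non-square rhombus, whose vertices are a good quadruple. They are within $2/\sqrt3$ of each corner of the triangle, and hence of $m$.
\end{proof}

\subsection{The skew brick wall}
Join each $(i,j)\in\Z^2$ to $(i+1,j)$, and also to $(i,j+1)$ when $i+j$ is even. This is the usual brick wall drawing of the hexagonal graph. For $0<\omega<\pi/2$, the \emph{skew brick wall} is its image under the linear map
\[
A(i,j)=(i+j\cos\omega,\ j\sin\omega).
\]
As in \cite{FMP}, every node has three links and all links have the same length. Call a \emph{cell} the four corners of a unit square of $\Z^2$, and a \emph{tee} a point of $\Z^2$ with three of its four nearest points. Let $\Q_\omega$ consist of the images under $A$ of all cells and tees.

\begin{proposition}\label{prop:brick}
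Every member of $\Q_\omega$ is good and lies within two hops of some node. Every closed disc of radius $R_\omega=\sqrt{\frac{25}{18}(1+\cos\omega)}$ contains a member of $\Q_\omega$. Hence
\[
D(A\Z^2)\le D_\omega:=\frac{25\pi}{18}\cdot\frac{1+\cos\omega}{\sin\omega}.
\]
\end{proposition}
\begin{proof}
The image of a cell is a non-square rhombus. The image of a tee has three collinear points and a fourth point off their line. Both are good.

A cell has one vertical link, and lies within two hops of either end of that link. A tee centered at $(i,j)$ lies within two hops of $(i+1,j)$, because the vertical links at these two nodes point in opposite directions.

We claim that every $m\in\R^2$ has a cell or a tee within squared distance $25/18$. Assume $0\le m_2\le m_1\le1/2$. The points $(0,0),(1,0),(0,1)$ are within squared distance $5/4$. Cut the triangle of possible $m$ along the segment from $(\frac12,0)$ to $(\frac16,\frac16)$. The corners of the piece containing $(0,0)$ have squared distances $1,\frac54,\frac{25}{18}$ from $(0,-1)$. The corners of the other piece have squared distances $\frac12,\frac54,\frac{25}{18}$ from $(1,1)$. The claim follows by convexity. To conclude, note that $\|A\|^2=1+\cos\omega$ and $\det A=\sin\omega$.
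\end{proof}

\begin{remark}[Role of the skew]
As $\omega\to\pi/2$ we have $D_\omega\to25\pi/18$. This is Blundon's constant \cite{Blundon}, so no lattice has a smaller $D$. The angle $89^\circ$ already gives $D_\omega<4.45$. At exactly $90^\circ$ each cell lies on a circle, and $D$ jumps to $5\pi/2$.
\end{remark}

\section{Estimation and fusion}\label{sec:estimation}
Fix a pattern $X$, a radius $R$, and a family $\Q$ of good quadruples of $X$, each of diameter at most $2R$, such that every closed disc of radius $R$ contains a member of $\Q$. Fix $\delta\in(0,1)$ and scale $X$ and $\Q$ by $(1-\delta)r/R$. Deploy all nodes within distance $r$ of $\Omega$. Further nodes within distance $O(r)$ may be added to keep the network connected. The number of sensors is
\begin{equation}\label{eq:count}
N=\Big(\frac{\pi\rho(X)R^2}{(1-\delta)^2}+o(1)\Big)U .
\end{equation}
The algorithm has two phases. The first is the logarithmic inversion of \cite{FMP}, applied to other quadruples. The second is a standard max-consensus.
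\begin{enumerate}
\item For each deployed $Q\in\Q$, choose $x_Q\in Q$ and put $y=x-x_Q$. Interpolate the four values $\log\mu_i$ by $c_0+c_1\cdot y-c_2|y|^2$, and set
\begin{equation}\label{eq:invert}
\hat C_2=\frac1{c_2},\qquad \hat m=x_Q+\frac{c_1}{2c_2},\qquad \log\hat C_1=c_0+\frac{|c_1|^2}{4c_2}.
\end{equation}
If these are undefined, use any value. The \emph{score} of $Q$ is its smallest reading.
\item Each node repeatedly passes on the estimate of highest score that it has seen, breaking ties by a fixed order. On a connected graph, all nodes agree after a number of rounds at most the diameter.
\end{enumerate}

\begin{proposition}\label{prop:upper}
For small $\sigma$, this algorithm identifies the signal.
\end{proposition}
\begin{proof}
Put $\eta=\sqrt{2\log(2N/\sigma)}$. The assumption on $\log T$ gives $\eta=O(r)$. By a union bound, all $|\xi_i|$ are at most $\eta$ with probability at least $1-\sigma$. We work on this event. Let
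\[
g=a_1(\sigma/\varepsilon)^{(1-\delta)^2},\qquad
\nu=\frac{\sigma\eta}{g}=\frac{\eta}{a_1}\,\varepsilon\,(\sigma/\varepsilon)^{2\delta-\delta^2}.
\]
Since $\sigma/\varepsilon=e^{-r^2/a_2}$, we have $r^2\nu=o(\varepsilon)$.

Some deployed quadruple lies within $(1-\delta)r$ of $m$, where $F\ge g$. Its score is at least $g(1-\nu)$. On the winning quadruple $Q$ we therefore have $\mu_i\ge g(1-\nu)$ and $F(x_i)\ge g(1-2\nu)\ge g/2$. Consequently
\[
|\log\mu_i-\log F(x_i)|\le2\nu,\qquad |x_Q-m|^2\le b_2\log(2b_1/g)=O(r^2).
\]
Up to translation, $Q$ is one of finitely many fixed good quadruples, enlarged by a factor $s\ge1$. Enlargement divides the coefficients $c_0,c_1,c_2$ of an interpolant by $1,s,s^2$. So the computed coefficients differ from those of $\log F$ by $O(\nu)$. The true coefficients satisfy $c_2\in[1/b_2,1/a_2]$ and $|c_1|=O(r)$, and for them \eqref{eq:invert} is exact. The errors in $\hat C_2$, $\hat m$ and $\hat C_1$ are thus $O(\nu)$, $O(r\nu)$ and $O(r^2\nu)$. All are $o(\varepsilon)$, uniformly in $F$.
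\end{proof}

For the skew brick wall we take $\Q=\Q_\omega$ and $R=R_\omega$. The first phase then needs only two rounds of communication, and $N=(D_\omega/(1-\delta)^2+o(1))U$.

\section{Lower bounds}\label{sec:lower}
In this section we show that good quadruples are necessary, deduce the least number of sensors, and bound the constant $\Theta_4$.

\subsection{Indistinguishable signals}
We use Le Cam's two-point argument (see \cite[Chapter~2]{Tsybakov}). If $q=0$ is the equation of a circle or a line, then for small $\tau$ the function $Fe^{\tau q}$ is another Gaussian, equal to $F$ on that curve. Many distant sensors could still tell the two apart by pooling their readings. To control this effect, define
\[
\Psi(x)=\sum_{i=1}^N e^{-|x_i-x|/r},\qquad \Omega'=[2,T-2]^2 .
\]

\begin{lemma}\label{lem:two}
Fix $\delta\in(0,1)$. For all sufficiently small $\sigma$, every deployment that locates the signal has the following property. If $m_0\in\Omega'$ and $\Psi(m_0)\le r$, then there is a good quadruple of sensors within distance $(1+\delta)r$ of $m_0$.
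\end{lemma}
\begin{proof}
Put $L=(1+\delta)r$, and suppose that the sensors within $L$ of $m_0$ lie on a circle or a line. We may assume that this curve passes within $L$ of $m_0$: if there are no such sensors, take a line through $m_0$. Write its equation as
\[
q(x)=q_0+q_1\cdot(x-m_0)+q_2|x-m_0|^2=0,\qquad q_2\ge0,\quad |q_1|+2q_2=1 .
\]
Choose a unit vector $v$ with $q_1=|q_1|v$, and put $m=m_0+v$ and $y=x-m$. Then
\[
q(x)=q(m)+v\cdot y+q_2|y|^2 .
\]
Since $q$ has a zero with $|y|\le L+1$, we get $|q(m)|\le(L+1)+(L+1)^2/2$. For large $L$ it follows that $|q(x)|\le2|y|^2$ whenever $|y|\ge L-1$.

Let $F$ have parameters $C_1=(a_1+b_1)/2$, $C_2=a_2$ and $m$. Let $F'=Fe^{\tau q}$ with $\tau=6\varepsilon/a_2$. Completing the square, $F'$ is the Gaussian with
\[
\frac1{C_2'}=\frac1{a_2}-\tau q_2,\qquad m'=m+\frac{\tau C_2'}2\,v,\qquad C_1'=C_1e^{\tau q(m)+\tau^2C_2'/4}.
\]
We have $C_2'\ge a_2$ and $\tau L^2\to0$. So for small $\sigma$ both signals are admissible, and $|m'-m|\ge3\varepsilon$.

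The two signals agree at the sensors within $L$ of $m_0$. At any other sensor, $|y|\ge L-1\ge(1+\delta/2)r$. Using $|e^s-1|\le|s|e^{|s|}$ and $\varepsilon/\sigma=e^{r^2/a_2}$, we find there
\[
\frac{|F'(x_i)-F(x_i)|}{\sigma}
\le\frac{12b_1}{a_2}\,|y|^2\exp\Big(\frac{r^2-(1-12\varepsilon)|y|^2}{a_2}\Big)\le e^{-c|y|^2}
\]
for small $\sigma$, where $c>0$ depends only on $\delta$ and $a_2$. For large $r$ we also have $2c|y|^2\ge cr^2+|x_i-m_0|/r$. Therefore
\[
\frac1{\sigma^2}\sum_i|F'(x_i)-F(x_i)|^2\le e^{-cr^2}\Psi(m_0)\le re^{-cr^2}\to0 .
\]
The left side is twice the Kullback--Leibler divergence between the two laws of the readings. By Pinsker's inequality, their total variation distance tends to zero, uniformly in the deployment and in $m_0$. But the event $|\hat m-m|\le\varepsilon$ must have probability at least $3/4$ under $F$ and at most $1/4$ under $F'$. This is a contradiction.
\end{proof}

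\subsection{Optimal number of sensors}
A deployment is \emph{cut from} a pattern $X$ if it is a finite subset of a similar copy $Y$ of $X$ and contains $Y\cap\Omega$. The spacing, position and orientation of $Y$ are free.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:problem}, the following statements hold both for locating and for identifying the signal.
\begin{enumerate}
\item Among deployments cut from a fixed pattern $X$, the least number of sensors is $(D(X)+o(1))U$.
\item Among all deployments, the least number of sensors is $(\Theta_4+o(1))U$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the upper bound in the first statement, apply Proposition~\ref{prop:upper} with $R=R(X)$ and all good quadruples of diameter at most $2R$, and take $\delta$ arbitrarily small in \eqref{eq:count}. Proposition~\ref{prop:inf} then gives the upper bound in the second. For the lower bounds, fix $\delta\in(0,1)$ and a deployment that locates the signal.

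Suppose first that it is cut from $X$, with copy $Y$. We claim that $R(Y)\le(1+\delta)r$ for small $\sigma$. Otherwise each square of side $r$ contains a bounded number of points of $Y$, so $\Psi\le r$ everywhere. If distinct points of $Y$ are more than $4r$ apart, any $m_0\in\Omega'$ contradicts Lemma~\ref{lem:two}. If not, $Y$ has a period cell of diameter $O(r)=o(T)$. Some disc of radius $(1+\delta)r$ contains no good quadruple, and a period moves its center into $\Omega'$, again contradicting the lemma. This proves the claim. By the claim, $Y$ has a period cell of diameter $O(r)$, and
\[
N\ge(1-o(1))\rho(Y)T^2\ge(1-o(1))\frac{D(X)}{(1+\delta)^2}\,U .
\]

Now let the deployment be arbitrary. Divide $\Omega'$ into equal squares of side between $r/2$ and $r$. Call a square \emph{crowded} if $\Psi>r$ at one of its points. On a crowded square $\Psi>re^{-\sqrt2}$ everywhere. Since $\int_{\R^2}\Psi=2\pi r^2N$, there are at most $8\pi e^{\sqrt2}N/r$ crowded squares. Add four points at the center of each. By Lemma~\ref{lem:two}, every point of $\Omega'$ is now within $(1+\delta)r$ of at least four points of the enlarged list. Repeating this list with periods $(T-4)\Z^2$ gives a four-fold covering of the plane. Hence
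\[
\Theta_4\le\frac{\pi(1+\delta)^2r^2}{(T-4)^2}\,N\,\big(1+O(1/r)\big).
\]
As $\delta$ is arbitrary, both lower bounds follow.
\end{proof}

\subsection{Density of four-fold coverings}
Like Fejes T\'oth \cite{GFT}, we use the region in which a given center is among the four nearest. His bound corresponds to this region being a regular $24$-gon inscribed in the disc. We gain by accounting at the same time for the regions of orders one, two and three. The same bisectors, at most $24$ per center on average, have to bound all four regions, so they cannot all stay near the boundary of the disc.

The count of bisectors is an edge bound for higher order Delaunay graphs, of the kind studied in \cite{ABGHNR}. We derive the form we need from the following result, which goes back to Lee \cite{Lee} and is stated in \cite[Theorem~2]{Ardila}. \emph{Take an odd number $M\ge11$ of points, no three on a line and no four on a circle. Among the circles through three of the points, exactly $8(M-5)$ have either exactly three points inside or exactly three points outside.}

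\begin{lemma}\label{lem:pairs}
In a set $S$ of $n$ points, at most $12(n+8)$ pairs lie in some closed disc containing at most five points of $S$.
\end{lemma}
\begin{proof}
Choose a disc for each such pair. Enlarge it slightly, so that small motions of $S$ do not change which points it contains. Outside all these discs, add four points near each vertex of a very large equilateral triangle centered at a point of $S$, and one more if needed to make the total $M$ odd. Perturb all points into general position. Every line through two points of $S$ now has at least four points on each side.

The disc of a pair $\{p,p'\}$ contains a disc having $p$ and $p'$ on its boundary, and this disc holds at most three other points. Move its center along the bisector of $p$ and $p'$, keeping both on the boundary. After a slight initial move, we may assume that no third point is on the boundary. In either direction, the number of points inside changes by one at a time and ends up at least four. So the pair lies on two different circles through three points with exactly three points inside. Each such circle serves at most three pairs. The number of pairs is thus at most $\frac32\cdot8(M-5)\le12(n+8)$.
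\end{proof}

We also need an inequality in one variable, which is proved in the Appendix.

\begin{proposition}\label{prop:G}
Let $f(u)=\frac12+u+\max(90u-84,\,0)$. For all $z\in[0,\pi)$,
\[
G(z):=\int_{-z/2}^{z/2}f\Big(\frac{\cos^2(z/2)}{\cos^2\varphi}\Big)\,d\varphi\le2.06 .
\]
\end{proposition}

\begin{theorem}\label{thm:cover}
$\displaystyle \Theta_4\ge\frac{370}{82+24.72/\pi}>4.117$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:inf}, it suffices to bound $D=\pi\rho(X)$ for a pattern with $R(X)=1$. Call two points of $X$ \emph{partners} if they are at distance at most $2$ and lie in a closed disc containing at most five points of $X$. Lemma~\ref{lem:pairs}, applied to $X$ in larger and larger squares, shows that a point has at most $24$ partners on average.

Fix $p\in X$ and a unit vector $v$. Let $B_t$ be the closed disc with center $p+tv$ and radius $t$. These discs increase with $t$. Another point $p'\in X$ enters them at time
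\[
t(p')=\frac{|p'-p|}{2\cos\varphi},
\]
where $\varphi$ is the angle between $v$ and $p'-p$, and $t(p')=\infty$ if $\cos\varphi\le0$. Let $t_1\le\dots\le t_4$ be the first four entry times. For every $t>1$, the unit disc centered at $p+tv$ lies in $B_t$, misses $p$, and contains four points of $X$. Hence $t_4\le1$.

The point $p+t(p')v$ lies on the bisector of $p$ and $p'$, and two such bisectors share at most one point. So, for all but finitely many $v$, the entry times not exceeding $1$ are distinct. Then $B_{t_4}$ contains exactly five points of $X$, and the first four points to enter are partners of $p$.

Write $\langle\cdot\rangle$ for the average over $v$ in the unit circle and over $p$ in a period cell. The region in which $p$ is among the $j$ nearest points of $X$ is, up to a null set, $\{p+tv:0\le t<t_j\}$. Its average area is $\pi\langle t_j^2\rangle$. Almost every point of the plane lies in exactly $j$ such regions, so
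\[
\langle t_j^2\rangle=j/D,\qquad j=1,\dots,4 .
\]
Using $f(u)\ge\frac12+u$ for $j\le3$ and $f(u)\ge91u-83.5$ for $j=4$, we get
\begin{equation}\label{eq:below}
\Big\langle\sum_{j=1}^4f(t_j^2)\Big\rangle\ge\frac32+\frac6D+\frac{364}D-83.5=\frac{370}D-82 .
\end{equation}

Now take a partner $p'$ of $p$, and write $|p'-p|=2\cos(z/2)$ with $z\in[0,\pi)$. We have $t(p')\le1$ exactly when $|\varphi|\le z/2$. Since $f\ge0$, this partner contributes at most $G(z)$ to the integral of $\sum_jf(t_j^2)$ over $v$. By Proposition~\ref{prop:G},
\begin{equation}\label{eq:above}
\Big\langle\sum_{j=1}^4f(t_j^2)\Big\rangle\le\frac{24\cdot2.06}{2\pi}=\frac{24.72}{\pi}.
\end{equation}
Comparing \eqref{eq:below} and \eqref{eq:above} gives $D\ge370/(82+24.72/\pi)=4.1171\ldots$.
\end{proof}

\begin{corollary}
Under the assumptions of Section~\ref{sec:problem}, let $N_{\rm hex}$ be the least number of sensors with which a deployment cut from the regular hexagonal tessellation locates the signal. For small $\sigma$:
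\begin{enumerate}
\item a skew brick wall identifies the signal with fewer than $0.452\,N_{\rm hex}$ sensors, which is also less than $6\%$ above the least number for any deployment if $\omega$ is close enough to $\pi/2$ and $\delta$ is small enough;
\item no deployment with at most $0.425\,N_{\rm hex}$ sensors locates the signal.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main} and Proposition~\ref{prop:regular}, $N_{\rm hex}/U\to9.6735\ldots$. By Propositions~\ref{prop:brick} and~\ref{prop:upper}, a suitable skew brick wall works with $N<4.364\,U$. By Theorems~\ref{thm:main} and~\ref{thm:cover}, every deployment that locates the signal has $N>4.117\,U$. Taking ratios gives the claims.
\end{proof}

\begin{remark}[Link length]
At their working spacings, the hexagonal network has links of length about $r/2$, and the brick wall about $0.85\,r$. The comparison assumes that the radios reach that far. If the radio range is below $r/2$, the range dictates the spacing, and the area argument of \cite{FMP} in favor of hexagons applies.
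\end{remark}

\section{Conclusion and open problems}\label{sec:conclusion}
At low noise and on large regions, the cost of estimating a Gaussian signal is, to leading order, the cost of a four-fold covering. The regular hexagonal network pays more than twice this price, because the six sensors nearest to the center of a face lie on one circle. No fusion rule can make up for this, whereas moving the nodes, without changing the graph, comes within $6\%$ of the optimum. Three questions remain open.
\begin{enumerate}
\item We have not determined $\Theta_4$. Skew brick walls approach the optimal number of sensors if and only if $\Theta_4=25\pi/18$.
\item Our construction uses readings from two hops away. What is the best constant if, as in \cite{FMP}, each quadruple must consist of a node and its neighbors in a graph of degree three?
\item Our results are asymptotic, and $r$ grows only like $\sqrt{\log(1/\sigma)}$. At a fixed noise level a very small skew makes the cells ill-conditioned, and it would be useful to know the best angle.
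\end{enumerate}

\appendix
\section{Proof of Proposition~\ref{prop:G}}
Put $h=\cos(z/2)$ and $u=h^2/\cos^2\varphi$. Since $\int_{-z/2}^{z/2}u\,d\varphi=\sin z$, we have
\[
G(z)=\frac z2+\sin z+H(z),\qquad H(z)=\int_{-z/2}^{z/2}\max(90u-84,\,0)\,d\varphi .
\]
Let $z_0=\arccos(13/15)=0.52231\ldots$, the value at which $h^2=14/15$. For $z\le z_0$ we have $u\ge14/15$ throughout, so $H(z)=90\sin z-84z$. In particular,
\[
H(z_0)=12\sqrt{14}-84z_0<1.026 .
\]
For $z\ge z_0$, changing the variable to $u$ gives
\begin{equation}\label{eq:H}
H(z)=\int_{14/15}^1\frac{90u-84}{u}\cdot\frac{h}{\sqrt{u-h^2}}\,du ,
\end{equation}
which extends to $H(\pi)=0$. With $s=\sin(z/2)$,
\[
\frac{\partial}{\partial z}\,\frac{h}{\sqrt{u-h^2}}=-\frac{us}{2\,(s^2-(1-u))^{3/2}} .
\]
This derivative increases with $s$, so $H$ is convex on $[z_0,\pi]$. Next, $\int_{14/15}^1(90u-84)\,du=1/5$. Replacing $u$ by $14/15$ in the denominators of \eqref{eq:H} yields, for $z>z_0$,
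\[
H(z)\le\frac{3h}{14\sqrt{14/15-h^2}},\qquad\text{so}\qquad H(1.5)<0.249,\quad H(1.9)<0.162 .
\]
These values show that each of the three linear bounds for $H$ in the table holds at both ends of its interval. By convexity, it holds on the whole interval. The last column uses the identity
\[
\max_{0\le z\le\pi}(\alpha\sin z-\beta z)=\sqrt{\alpha^2-\beta^2}-\beta\arccos(\beta/\alpha),\qquad |\beta|<\alpha .
\]
\begin{center}
\begin{tabular}{llll}
\hline
Interval & Bound for $H$ & Bound for $G$ & Maximum of the bound\\
\hline
$[0,z_0]$ & $90\sin z-84z$ & $91\sin z-83.5z$ & $<2.0390$\\
$[z_0,1.5]$ & $1.45-0.8z$ & $\sin z-0.3z+1.45$ & $<2.0250$\\
$[1.5,1.9]$ & $0.58-0.22z$ & $\sin z+0.28z+0.58$ & $<2.0594$\\
$[1.9,\pi]$ & $0.409-0.13z$ & $\sin z+0.37z+0.409$ & $<2.0596$\\
\hline
\end{tabular}
\end{center}
All four maxima are below $2.06$. \qed

\end{document}
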